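# Efficient Autoregressive Learning without Error Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time learner for misspecified autoregressive linear models whose approximation factor depends on neither the sequence length $H$ nor the dimension $d$, provided that the features are *hypercontractive*.

For bounded logits, the learner returns a model whose squared Hellinger error on whole sequences is within a constant factor of the best in the class. It suffices that hypercontractivity hold at each position separately, so dependence between positions is unrestricted. If hypercontractivity has a sum-of-squares certificate, the learner also tolerates adversarial replacement of entire sequences.

The best previous polynomial-time factor is $O(\min\{d,\sqrt H\})$. On arbitrary instances, it is NP-hard for a proper learner to improve the $\sqrt H$. We also show that token-wise objectives still lose a factor $\Omega(\sqrt H)$ under our assumption.

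The proof carries the robust certifiability argument of Klivans, Kothari and Meka from the loss of a linear regression to the gradient of a sequence likelihood.

## 1 Introduction

A recent line of work asks why sequence models deteriorate as the sequences get longer. If the model class contains the data distribution, maximum likelihood has no such defect [FBM24]. Under misspecification, Rohatgi, Block, Huang, Krishnamurthy and Foster [RBH+25] showed that next-token prediction can multiply the best achievable error by $\Omega(H)$. This is called *error amplification*. They showed that a constant factor is statistically possible, and asked what efficient algorithms can achieve for autoregressive linear models.

Jiang, Zhang, Li and Cai [JZLC26] settled the worst case for proper learners, that is, learners that output a member of the class. They obtain the factor $O(\min\{d,\sqrt H\})$ in polynomial time. They also rule out a factor $c\sqrt H$ uniformly over the dimension, for a constant $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

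These results leave open whether a standard condition on the features makes a constant factor efficiently achievable. We show that the fourth-moment condition used in outlier-robust regression [KKM18] does so.

### 1.1 Agnostic Autoregressive Learning

Fix a finite vocabulary $\mathcal V$. A *trajectory* is a list $\tau=(s_1,a_1,\dots,s_H,a_H)$ of states and tokens. An unknown environment draws $s_1$, and draws $s_{h+1}$ given $(s_h,a_h)$. In sequence modeling, $s_h=(x,a_1,\dots,a_{h-1})$ consists of a random prompt and the tokens so far. General environments give offline imitation learning.

We are given features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$, and a compact convex set $\Theta\subset\mathbb R^d$ with efficient Euclidean projection. Let $B,R\ge1$ satisfy $|\langle\theta,\phi(s,a)\rangle|\le B$ and $\|\theta\|\le R$ for all $\theta\in\Theta$. The model $P_\theta$ is the law of $\tau$ when tokens are drawn from
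$$\pi_\theta(a\mid s)\propto\exp\langle\theta,\phi(s,a)\rangle .$$

The data come from an arbitrary distribution $\mathcal D$ on trajectories. Write
$$\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad \mathrm{err}(\theta)=\mathrm{Hel}^2(\mathcal D,P_\theta),\qquad \mathrm{opt}=\min_{\theta\in\Theta}\mathrm{err}(\theta),$$
and let $\theta^*$ be a minimizer. We want a parameter whose error is a small multiple of $\mathrm{opt}$. We also allow the sample to be corrupted.

**Definition 1.1 (Corruption).** An $\eta$-corruption of a list $X$ is any list $U$ of the same length that differs from $X$ in at most an $\eta$ fraction of entries. The changes may depend on all of $X$.

### 1.2 Statement of Results

Given $\tau$ and $\theta$, draw independent comparison tokens $a'_h\sim\pi_\theta(\cdot\mid s_h)$ and form the *contrasts*
$$z_h=\phi(s_h,a_h')-\phi(s_h,a_h).$$

**Definition 1.2 (Hypercontractivity).** A random vector $z$ is $C$-hypercontractive if $C(\mathbb E\langle v,z\rangle^2)^2-\mathbb E\langle v,z\rangle^4\ge0$ for all $v$. It is *certifiably* so if this polynomial in $v$ is a sum of squares.

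**Theorem 1.3 (Informal).** *Let $Q$ be either $\mathcal D$ or $P_{\theta^*}$. Suppose that for $\tau\sim Q$, each contrast $z_h$ is certifiably $C$-hypercontractive for every $\theta\in\Theta$. Given an $\eta$-corruption of polynomially many samples from $\mathcal D$, a polynomial-time algorithm finds $\hat\theta\in\Theta$ such that, with high probability,*
$$\mathrm{err}(\hat\theta)\le O(B^2C)\cdot(\mathrm{opt}+\eta)+\epsilon .$$
*The factor improves to $O(B)$ when $\mathrm{opt}+\eta\le c/(B^2C)$, for a universal $c>0$. If $Q=\mathcal D$ and $\eta=0$, no certificate is needed.*

The factor does not involve $H$, $d$, $R$ or any condition number. For constant $B$ and $C$, the dependence on $\mathrm{opt}$ is the best possible for a proper learner, up to a constant. For fixed $B$ and a fixed vocabulary, the assumption follows from hypercontractivity of the feature differences alone, whatever tokens the data contain (Lemma 2.2).

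The full result, Theorem 5.1, has a second parameter $K$ that accommodates rare features. It covers *arbitrary* bounded features on weakly dependent sequences, with the correlation length in place of $H$.

Every instance satisfies the general assumption with $K=4H$. Our bound is linear in $K$, so [JZLC26] remains better on worst-case instances. We do not know whether $\sqrt K$ is achievable. We have not optimized the sample size.

**Application to Imitation Learning.** The learner never uses the transition law. Total variation distance is at most Hellinger distance. So for constant $B$ and $C$, the learned policy matches the expert's expected value of every $[0,1]$-valued trajectory reward to within $O(\sqrt{\mathrm{opt}+\eta+\epsilon})$, at any horizon.

### 1.3 Our Approach

The key idea of [KKM18] is a self-bounding inequality. Under hypercontractivity, a small fraction of the data carries only a small fraction of the error of any hypothesis. The effect of outliers can therefore be absorbed into the error being bounded. Convexity then produces a good hypothesis even when the parameter cannot be identified. Their bound has an additive term that scales with the noise. For a sequence likelihood the noise grows with $H$, so we apply the idea to gradients.

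**Part One: Misspecification as Corruption.** Deleting $O(\mathrm{opt})$ of the mass of $\mathcal D$ leaves a distribution $\mathcal D'$ within $\chi^2$-divergence $O(\mathrm{opt})$ of $P_{\theta^*}$. It then suffices to minimize the convex function $F(\theta)=\mathrm{KL}(\mathcal D'\|P_\theta)$ from a corrupted sample of $\mathcal D'$.

**Part Two: Certifying a Descent Direction.** Let $A$ be the expectation of $\sum_hz_hz_h^\top$, and let $N=(\theta-\theta^*)^\top A(\theta-\theta^*)$. We show that the gradient of one trajectory has second moment $O(1+CN)\,A$, with no factor of $H$. At corruption level $\alpha$, a robust gradient estimate is then wrong by $O(\sqrt{\alpha N}+\sqrt{\alpha C}\,N)$ along $\theta-\theta^*$. The true gradient has inner product $\Omega(N/B)-O(B\alpha)$ with that vector. For small $\alpha$, this absorbs the error up to $O(B\alpha)$.

The difficulty is that the gradient noise is a martingale only under $P_{\theta^*}$, while hypercontractivity may hold only under $\mathcal D$. The comparison tokens give an exponential inequality that can be moved from one measure to the other.

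**Part Three: From Certificates to an Algorithm.** The matrix $A$ is unknown and may be badly conditioned. We use the sum-of-squares certificate to estimate it within a constant factor, one position at a time. We then filter whole-trajectory gradients in the resulting geometry, run gradient descent, and average the iterates.

### 1.4 Related Work

The closest results are [RBH+25, JZLC26], which make no assumption on the distribution of the features. The first also gives cryptographic evidence that no efficient learner achieves a constant factor in general. Xu, Yuan and Zhan [XYZ26] measure misspecification in joint KL divergence, which can exceed squared Hellinger distance by a factor of order $H$. Dimension-free robust learners are known for fixed-structure Bayesian networks under balance and minimum-probability conditions [CDKS18], and for Ising models under Dobrushin's condition [DKSS21].

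Several of our tools are borrowed:

- Optimization with robust gradient estimates is due to [PSBR20, DKK+19]. First-order conditions were used to sharpen [KKM18] in [BP21, ZJS22].
- Lemma 5.2 is a matrix-valued version of the multiplicative covariance estimate of [KS17]. We prove it by sum-of-squares filtering, as in [ZJS22].
- Lemma 5.3 is the usual second-moment filter [DKK+17, SCV18].
- Comparing data with model samples is the device behind noise-contrastive estimation [GH10], and Lemma 3.3 uses the method of mixtures [PKL04].
- The final selection step is the $\rho$-estimator [BB18], brought to this setting in [RBH+25].

The new ingredient is the horizon-free certifiability argument of Section 3.

## 2 Preliminaries and Notation

### 2.1 Notation

Let $\ell_\theta(\tau)=-\sum_h\log\pi_\theta(a_h\mid s_h)$. This is convex in $\theta$, with gradient
$$g_\theta(\tau)=\mathbb E\Big[\sum_hz_h\,\Big|\,\tau\Big],\qquad\|g_\theta(\tau)\|\le2H.$$
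The environment cancels from likelihood ratios, so $dP_{\theta'}/dP_\theta=e^{\ell_\theta-\ell_{\theta'}}$.

Expectations of functions of the contrasts include the comparison tokens. Appending these tokens to two distributions does not change their density ratio. We use the standard inequalities $\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2$ and $\mathrm{Hel}^2\le2$.

We write $\|v\|_A^2=v^\top Av$ and $y_+=\max(y,0)$. All implicit constants are universal. Running times count real arithmetic operations, feature evaluations and standard matrix computations.

### 2.2 Distribution Families

**Definition 2.1.** Let $I_1,\dots,I_m$ partition $[H]$, and put $G_j=\sum_{h\in I_j}z_hz_h^\top$. Let $C\ge1$ and $K\ge0$. A distribution $Q$ on trajectories is *$(C,K)$-hypercontractive* for this partition if, for every $\theta\in\Theta$ and every $j$, the polynomial
$$C\,(\mathbb E_Q\,v^\top G_jv)^2+\frac Km\,\|v\|^2\,\mathbb E_Q\,v^\top G_jv-\mathbb E_Q(v^\top G_jv)^2$$
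is nonnegative. It is *certifiably* so if each of these polynomials is a sum of squares.

Theorem 1.3 is the case of singletons and $K=0$. The following lemma is proved in Appendix A.

**Lemma 2.2.**

1. *Suppose that $\phi(s_h,a')-\phi(s_h,a)$ is (certifiably) $C_0$-hypercontractive under $Q$ for all fixed $h,a,a'$. Then $Q$ is (certifiably) $(4|\mathcal V|^4e^{4B}C_0,\,0)$-hypercontractive for singletons.*
2. *Suppose that for every $\theta$ and $h$, any function of $z_h$ has correlation at most $\rho_k$ with any function of $z_{h+k}$. Let $t=1+2\sum_{k\ge1}\rho_k$. Then $Q$ is certifiably $(1,4t)$-hypercontractive for a single block.*
3. *Every $Q$ is certifiably $(1,4H)$-hypercontractive for singletons.*

For an example with no mixing, let $\mathcal V=\{\pm1\}$ and let the prompt $x$ be uniform on a hypercube. Take $\phi(s_h,a)=a\,c_h(s_h)L_hx$. Here the $L_h$ are any matrices respecting the norm bound, and the $c_h$ are arbitrary functions of the whole history with $\frac12\le|c_h|\le1$. Since $3\|u\|^4-\mathbb E\langle u,x\rangle^4=2\sum_iu_i^4$, part 1 applies with $C_0=48$, however the tokens are generated.

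## 3 Robust Certifiability

### 3.1 From Misspecification to Corruption

**Lemma 3.1.** *Suppose that $\mathrm{Hel}^2(\mathcal D,P)\le\delta\le1/40$ for both $P=P_{\theta^*}$ and $P=Q$. There is an event $E$ with $\mathcal D(E)\ge1-8\delta$ such that $\mathcal D'=\mathcal D(\cdot\mid E)$ satisfies, for both choices of $P$,*
$$\mathrm{Hel}^2(\mathcal D,\mathcal D')\le16\delta,\qquad \frac{d\mathcal D'}{dP}\le5,\qquad\chi^2(\mathcal D'\|P)\le262\,\delta .$$

*Proof.* Let $E$ be the event that the density of $\mathcal D$ is at most four times each of the other two densities. If $p>4q$, then $(\sqrt p-\sqrt q)^2\ge p/4$. So each of the two conditions fails with probability at most $4\delta$.

It follows that $d\mathcal D'/dP\le4/(1-8\delta)\le5$, and that $\mathrm{Hel}^2(\mathcal D,\mathcal D')=2-2\sqrt{\mathcal D(E)}\le16\delta$. The triangle inequality gives $\mathrm{Hel}^2(\mathcal D',P)\le25\delta$. Finally, $(p-q)^2/q=(\sqrt p-\sqrt q)^2(1+\sqrt{p/q})^2$, and $25(1+\sqrt5)^2<262$. ∎

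### 3.2 Robust Certifiability for Hypercontractive Distributions

Fix $\theta\in\Theta$. Let $\Delta=\theta-\theta^*$ and $G=\sum_hz_hz_h^\top$. Write $\mathbb E^*$ and $\mathbb E'$ for expectations under $P_{\theta^*}$ and $\mathcal D'$. For some $\Lambda>0$, put
$$A=\mathbb E'G+\Lambda I,\qquad N=\|\Delta\|_A^2 .$$
Throughout this subsection we assume that
$$\chi^2(\mathcal D'\|P_{\theta^*})\le\alpha,\qquad \mathbb E'(v^\top Gv)^2\le\Gamma\|v\|_A^4\ \text{ for all }v,\qquad\alpha\Gamma\le\frac{10^{-7}}{B^2}. \tag{3.1}$$

We split $\sum_hz_h$ into a drift and a noise term:
$$b=\sum_hz_h\tanh\frac{\langle\Delta,z_h\rangle}2,\qquad\xi=\sum_hz_h-b .$$

**Lemma 3.2.** *For every $v$, we have $\mathbb E^*\exp\big(\langle v,\xi\rangle-\frac12v^\top Gv\big)\le1$.*

*Proof.* Generate $a_h'$ together with $a_h$ at step $h$. Condition on everything up to $s_h$, and on the unordered pair $\{a_h,a_h'\}$. Then $z_h\in\{u,-u\}$ for a fixed vector $u$.

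Since $\pi_\theta(a\mid s)\propto\pi_{\theta^*}(a\mid s)e^{\langle\Delta,\phi(s,a)\rangle}$, the odds of $u$ against $-u$ are $e^{\langle\Delta,u\rangle}$. The conditional mean of $z_h$ is therefore $u\tanh(\langle\Delta,u\rangle/2)$. This expression is even in $u$, so it equals the $h$-th term $b_h$ of $b$. By Hoeffding's lemma,
$$\exp\big(\langle v,z_h-b_h\rangle-\tfrac12\langle v,z_h\rangle^2\big)$$
has conditional expectation at most $1$. Apply this for $h=H,\dots,1$. ∎

Under $\mathcal D'$ the noise need not be a martingale. We can still bound its first two moments.

**Lemma 3.3.** *For every $v$,*
$$\mathbb E'\langle v,\xi\rangle\le\alpha+\tfrac12\,\mathbb E'v^\top Gv\qquad\text{and}\qquad\mathbb E'\langle v,\xi\rangle^2\le6\|v\|_A^2 .$$

*Proof.* Suppose that a random variable $Y$ has $\mathbb E^*e^{2Y}\le1$. Cauchy–Schwarz and (3.1) give $\mathbb E'e^Y\le\sqrt{1+\alpha}\le1+\alpha/2$. Since $e^y\ge1+y+y_+^2/2$, we obtain
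$$\mathbb E'[2Y+Y_+^2]\le\alpha. \tag{3.2}$$
Write $S=\langle v,\xi\rangle$ and $W=v^\top Gv$. By Lemma 3.2 we may take $2Y=S-W/2$, which proves the first claim.

For the second, scale $v$ so that $\|v\|_A=1$. Then $\mathbb E'W\le1$ and $\mathbb E'W^2\le\Gamma$. Put
$$Z=\frac{\alpha S^2}{2(1+\alpha W)} .$$
For a centered Gaussian $t$ of variance $\alpha$,
$$\mathbb E_t\,e^{tS-t^2W/2}=\frac{e^Z}{\sqrt{1+\alpha W}}\ge e^{Z-\alpha W/2}.$$
Apply Lemma 3.2 to $tv$ and average over $t$. This shows that (3.2) holds for $2Y=Z-\alpha W/2$, and so
$$\mathbb E'[Z+Y_+^2]\le3\alpha/2 .$$
Using $Z\le2Y_++\alpha W/2$, and then $4WY_+\le2Y_+^2/\alpha+2\alpha W^2$, we get
$$S^2=\frac{2Z}\alpha+2WZ\le\frac2\alpha\,(Z+Y_+^2)+3\alpha W^2 .$$
Hence $\mathbb E'S^2\le3+3\alpha\Gamma\le6$. ∎

Now let $F(\theta)=\mathrm{KL}(\mathcal D'\|P_\theta)=F(\theta^*)+\mathbb E'[\ell_\theta-\ell_{\theta^*}]$. This function is convex, its gradient is $\mathbb E'g_\theta$, and $F(\theta^*)\le\alpha$.

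**Lemma 3.4 (Robust Certifiability of a Descent Direction).** *Assume (3.1).*

1. *We have $\mathbb E'g_\theta g_\theta^\top\preceq(12+\Gamma N/2)\,A$.*
2. *Every vector $\hat g$ with $\|\hat g-\nabla F(\theta)\|_{A^{-1}}\le50\sqrt{\alpha(1+\Gamma N)}$ satisfies*
$$F(\theta)-F(\theta^*)\le2\langle\hat g,\Delta\rangle+O\big(B\alpha+R^2\Lambda/B\big).$$

*Proof.* Since $|\tanh y|\le|y|$, Cauchy–Schwarz gives $\langle v,b\rangle^2\le\frac14(v^\top Gv)(\Delta^\top G\Delta)$. By Cauchy–Schwarz again and (3.1),
$$\mathbb E'\langle v,b\rangle^2\le\tfrac14\Gamma N\|v\|_A^2 .$$
Jensen's inequality gives $\mathbb E'\langle v,g_\theta\rangle^2\le2\mathbb E'\langle v,\xi\rangle^2+2\mathbb E'\langle v,b\rangle^2$. With Lemma 3.3, this proves part 1.

For part 2 we first bound the true gradient from below. We have $y\tanh(y/2)\ge y^2/(2+|y|)$ for all $y$, and $|\langle\Delta,z_h\rangle|\le4B$. Therefore
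$$\langle\Delta,b\rangle\ge\frac{\Delta^\top G\Delta}{6B}.$$
The first claim of Lemma 3.3, with $v=-\Delta/(6B)$, gives
$$\mathbb E'\langle\Delta,\xi\rangle\ge-6B\alpha-\frac{\mathbb E'\Delta^\top G\Delta}{12B}.$$
Adding these and using $\mathbb E'\Delta^\top G\Delta\ge N-4R^2\Lambda$, we find
$$\langle\nabla F(\theta),\Delta\rangle\ge\frac{N-4R^2\Lambda}{12B}-6B\alpha. \tag{3.3}$$

Next we bound the error of $\hat g$. By (3.1), $50\sqrt{\alpha\Gamma}\le1/(48B)$. Also $50\sqrt{\alpha N}\le N/(48B)+O(B\alpha)$. Hence
$$|\langle\hat g-\nabla F(\theta),\Delta\rangle|\le50\sqrt{\alpha N}+50\sqrt{\alpha\Gamma}\,N\le\frac N{24B}+O(B\alpha).$$
By (3.3), the right side is at most $\frac12\langle\nabla F(\theta),\Delta\rangle+O(B\alpha+R^2\Lambda/B)$. Rearranging gives
$$\langle\nabla F(\theta),\Delta\rangle\le2\langle\hat g,\Delta\rangle+O(B\alpha+R^2\Lambda/B).$$
By convexity, the left side is at least $F(\theta)-F(\theta^*)$. ∎

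## 4 Sum-of-Squares Proofs and Optimization

We only need homogeneous quartics in $v\in\mathbb R^d$. Write $p\le_{\rm sos}q$ if $q-p$ is a sum of squares. Sums of squares form a closed convex cone, so this relation is preserved by taking expectations.

**Fact 4.1.** *A positive semidefinite quadratic form in the entries of $vv^\top$ is a sum of squares. So is a product of two positive semidefinite quadratic forms in $v$. In particular, $0\preceq A\preceq A'$ implies $\|v\|_A^4\le_{\rm sos}\|v\|_{A'}^4$.*

The first two claims follow by diagonalizing the forms. For the last, factor the difference of squares.

A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on homogeneous quartics that is nonnegative on squares. It respects $\le_{\rm sos}$. Evaluation at a point is an example.

**Fact 4.2.** *Given $A\succ0$ and a quartic $p$, one can maximize $\tilde{\mathbb E}p$ over pseudo-expectations with $\tilde{\mathbb E}\|v\|_A^4=1$, to any inverse-polynomial additive accuracy, in polynomial time.*

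Indeed, after a change of variables we may take $A=I$. The problem is then a semidefinite program over moment matrices of trace one. The normalized Gaussian moments give a strictly feasible point with margin $\Omega(d^{-2})$.

## 5 Algorithm

Let $X$ be a list of $n$ independent trajectories from $\mathcal D$. The input $U$ is an $\eta$-corruption of $X$. For each trajectory, the learner can compute $g_\theta(\tau)$ and
$$M_{\theta,j}(\tau)=\mathbb E[G_j\mid\tau]\succeq0,\qquad\psi_{\theta,\theta'}(\tau)=\tanh\frac{\ell_\theta(\tau)-\ell_{\theta'}(\tau)}4 .$$

### 5.1 Horizon-Free Learning

**Theorem 5.1.** *Let $Q$ be certifiably $(C,K)$-hypercontractive, and let $\delta=\max\{\mathrm{opt},\mathrm{Hel}^2(\mathcal D,Q)\}$. Let $\epsilon,\beta\in(0,1)$ and $n\ge\mathrm{poly}(d,H,B,R,C,K,1/\epsilon,\log(1/\beta))$. Algorithm 5.4 runs in time $\mathrm{poly}(n,|\mathcal V|)$. With probability at least $1-\beta$ over $X$, for every $\eta$-corruption $U$, its output $\hat\theta\in\Theta$ satisfies*
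$$\mathrm{err}(\hat\theta)\le O(B^2C+BR^2K)\cdot(\delta+\eta)+\epsilon .$$
*If $\delta+\eta\le c/(B^2C)$ for a universal $c>0$, the factor improves to $O(B+BR^2K)$. If $Q=\mathcal D$ and $\eta=0$, a variant of the algorithm achieves both bounds without certifiability.*

The algorithm does not need to know $Q$, $\delta$ or $\eta$. It uses two deterministic subroutines.

**Lemma 5.2 (Matrix Filter).** *Let $M_1,\dots,M_n\succeq0$ and $\bar A=\frac1n\sum_iM_i+\lambda I$, with $\lambda>0$. Suppose that $\frac1n\sum_i(v^\top M_iv)^2\le_{\rm sos}\Gamma'\|v\|_{\bar A}^4$ and $\alpha\Gamma'\le1/36$. Given $\lambda$, $\Gamma'$ and an $\alpha$-corruption of the $M_i$ by positive semidefinite matrices, one can compute in polynomial time a matrix $\hat A$ with $\frac12\bar A\preceq\hat A\preceq2\bar A$.*

**Lemma 5.3 (Vector Filter).** *Suppose that $\frac1n\sum_iy_iy_i^\top\preceq\sigma^2I$. Given $\alpha$ and an $\alpha$-corruption $(y_i')$, but not $\sigma$, one can compute in polynomial time weights $w\in[0,1]^n$ with*
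$$\Big\|\frac1n\sum_iw_iy_i'-\frac1n\sum_iy_i\Big\|^2\le10\,\alpha\sigma^2 .$$

Both subroutines halt in polynomial time even when their hypotheses fail, and the first always returns $\hat A\succeq\lambda I$.

> **Algorithm 5.4.**
>
> **Given:** the sample $U$, the partition $I_1,\dots,I_m$, and $B,R,C,K,\epsilon$.
>
> **Operation:** Let $\alpha_0=c\epsilon/(B^2C+BR^2K)$, for a small universal constant $c$.
>
> 1. For each $\alpha\in\{\alpha_0,2\alpha_0,4\alpha_0,\dots\}\cap(0,1]$, set
> $$\Gamma=\frac{10^{-7}}{B^2\alpha},\qquad\Lambda=\frac{20K}\Gamma+\frac\alpha{R^2},\qquad\lambda=\frac\Lambda m,\qquad T=\Big\lceil\Big(\frac{4RH}\alpha\Big)^2\Big\rceil .$$
> Start from any $\theta_1\in\Theta$. For $t=1,\dots,T$:
>    - (a) For each $j$, apply Lemma 5.2 with $\Gamma'=8\Gamma$ to the matrices $M_{\theta_t,j}(\tau)$, $\tau\in U$. Let $\hat A$ be the sum of the $m$ outputs.
>    - (b) Apply Lemma 5.3 to the vectors $\hat A^{-1/2}g_{\theta_t}(\tau)$, $\tau\in U$. With the resulting weights, set $\hat g_t=\frac1n\sum_{\tau\in U}w_\tau g_{\theta_t}(\tau)$.
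>    - (c) Let $\theta_{t+1}$ be the projection of $\theta_t-\frac R{H\sqrt T}\hat g_t$ onto $\Theta$.
>
>    Record the candidate $\bar\theta_\alpha=\frac1T\sum_{t\le T}\theta_t$.
>
> 2. Let $\hat\psi(\theta,\theta')$ be the average of $\psi_{\theta,\theta'}$ over $U$. Output the candidate $\theta$ that minimizes the maximum of $\hat\psi(\theta,\theta')$ over candidates $\theta'$.
>
> **Variant without certificates:** in step (a), take $\hat A=\Lambda I+\frac1n\sum_{\tau\in U}\sum_jM_{\theta_t,j}(\tau)$.

### 5.2 Analysis of the Algorithm

In the next three lemmas we assume $\delta\le1/40$ and take $\mathcal D'$ from Lemma 3.1. Put $\zeta=\frac12\big(\alpha_0/(HR^2)\big)^2$.

**Lemma 5.5 (Generalization Error).** *With probability at least $1-\beta$, there is an $(8\delta+\zeta)$-corruption $X'$ of $X$ such that the following hold for all $\theta,\theta'\in\Theta$ and all $j$, with errors measured in Frobenius norm.*

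1. *The averages over $X'$ of $g_\theta$, $g_\theta g_\theta^\top$, $M_{\theta,j}$ and $M_{\theta,j}\otimes M_{\theta,j}$ are within $\zeta$ of their expectations under $\mathcal D'$.*
2. *The averages over $X$ of $M_{\theta,j}$ and $\psi_{\theta,\theta'}$ are within $\zeta$ of their expectations under $\mathcal D$.*

**Lemma 5.6 (Optimization Error).** *On this event, if $300(\delta+\eta)\le\alpha\le10^{-7}/(20B^2C)$, then $\mathrm{err}(\bar\theta_\alpha)\le O(B+BR^2K)\,\alpha$.*

**Lemma 5.7 (Selection Error).** *On the same event, $\mathrm{err}(\hat\theta)\le20\min_\alpha\mathrm{err}(\bar\theta_\alpha)+16(2\eta+\zeta)$.*

*Proof of Theorem 5.1.* If $\delta+\eta>c/(B^2C)$, the first bound holds because $\mathrm{err}\le2$.

Otherwise, take the smallest grid value $\alpha\ge300(\delta+\eta)$. It is at most $\max\{\alpha_0,600(\delta+\eta)\}$, so Lemma 5.6 applies when $c$ is small. By Lemma 5.7,
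$$\mathrm{err}(\hat\theta)\le O(B+BR^2K)(\delta+\eta+\alpha_0).$$
For small $c$, the contribution of $\alpha_0$ is at most $\epsilon$. The algorithm makes polynomially many calls to the two filters, which gives the running time. ∎

#### 5.2.1 Bounding the Optimization Error

*Proof of Lemma 5.6.* The hypothesis on $\alpha$ has three consequences:

- $\Gamma\ge20C$.
- Both $\chi^2$-divergences in Lemma 3.1 are at most $\alpha$.
- $U$ is an $\alpha$-corruption of $X'$, since $\eta+8\delta+\zeta\le\alpha$.

Since $\lambda\ge\alpha_0/(HR^2)$, we also have $\zeta\le\min\{\lambda/2,\lambda^2,\sqrt{\alpha\Lambda}\}$. Fix an iterate $\theta=\theta_t$ and drop it from the notation. Write $\hat{\mathbb E}$ for averages over $X'$.

*Step 1: $\mathcal D'$ inherits hypercontractivity.* Let $A_j^Q=\mathbb E_QG_j+\lambda I$ and $A_j=\mathbb E'G_j+\lambda I$. We have $\Gamma/20\ge C$ and $\lambda\Gamma/20\ge K/m$. Expanding the square and using Definition 2.1 and Fact 4.1 gives
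$$\mathbb E_Q(v^\top G_jv)^2\le_{\rm sos}\frac\Gamma{20}\|v\|^4_{A_j^Q}.$$
By Cauchy–Schwarz and $\chi^2(\mathcal D'\|Q)\le\alpha$,
$$|v^\top(A_j-A_j^Q)v|\le\sqrt{\alpha\Gamma/20}\;\|v\|^2_{A_j^Q}.$$
Thus $\frac12A_j^Q\preceq A_j\preceq\frac32A_j^Q$. Since $d\mathcal D'/dQ\le5$,
$$\mathbb E'(v^\top G_jv)^2\le_{\rm sos}5\,\mathbb E_Q(v^\top G_jv)^2\le_{\rm sos}\Gamma\|v\|_{A_j}^4. \tag{5.1}$$
Without certifiability, the same inequalities hold pointwise.

Now $G=\sum_jG_j$ and $A=\sum_jA_j$. Minkowski's inequality gives
$$\sqrt{\mathbb E'(v^\top Gv)^2}\le\sum_j\sqrt\Gamma\,\|v\|_{A_j}^2=\sqrt\Gamma\,\|v\|_A^2 .$$
This step needs no independence between blocks. We have now verified (3.1).

*Step 2: $\frac14A\preceq\hat A\preceq4A$.* Let $\bar A_j=\hat{\mathbb E}M_j+\lambda I$. Since $\zeta\le\lambda/2$, we have $\frac12A_j\preceq\bar A_j\preceq\frac32A_j$.

The difference $\mathbb E'(v^\top G_jv)^2-\mathbb E'(v^\top M_jv)^2$ equals $\mathbb E'(v^\top(G_j-M_j)v)^2$, which is a sum of squares. By (5.1), Lemma 5.5 and Fact 4.1,
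$$\hat{\mathbb E}(v^\top M_jv)^2\le_{\rm sos}\Gamma\|v\|_{A_j}^4+\zeta\|v\|^4\le_{\rm sos}2\Gamma\|v\|_{A_j}^4\le_{\rm sos}8\Gamma\|v\|_{\bar A_j}^4 .$$
So Lemma 5.2 returns a matrix between $\frac14A_j$ and $3A_j$. Sum over $j$.

In the variant, $U=X$ and $Q=\mathcal D$. By part 2 of Lemma 5.5, $\hat A$ lies between $\frac12\sum_jA_j^Q$ and $\frac32\sum_jA_j^Q$. By Step 1, it lies between $\frac13A$ and $3A$.

*Step 3: the gradient estimate is accurate.* By part 1 of Lemma 3.4, Lemma 5.5 and Step 2,
$$\hat{\mathbb E}gg^\top\preceq(13+\Gamma N/2)A\preceq52(1+\Gamma N)\hat A .$$
Lemma 5.3 and $A^{-1}\preceq4\hat A^{-1}$ give
$$\|\hat g_t-\hat{\mathbb E}g\|_{A^{-1}}^2\le2080\,\alpha(1+\Gamma N).$$
Also $\|\hat{\mathbb E}g-\nabla F(\theta)\|_{A^{-1}}^2\le\zeta^2/\Lambda\le\alpha$. Since $\sqrt{2080}+1<50$, part 2 of Lemma 3.4 applies. With our choice of $\Lambda$, it reads
$$F(\theta_t)-F(\theta^*)\le2\langle\hat g_t,\theta_t-\theta^*\rangle+O(B+BR^2K)\,\alpha. \tag{5.2}$$

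*Step 4: averaging.* Let $\mu=R/(H\sqrt T)$. Projection does not increase the distance to $\theta^*$, and $\|\hat g_t\|\le2H$. As in [Zin03],
$$2\mu\langle\hat g_t,\theta_t-\theta^*\rangle\le\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2+4\mu^2H^2 .$$
Summing over $t$ shows that the average of $\langle\hat g_t,\theta_t-\theta^*\rangle$ is at most $4RH/\sqrt T\le\alpha$.

Now average (5.2). Convexity and $F(\theta^*)\le\alpha$ give $F(\bar\theta_\alpha)\le O(B+BR^2K)\alpha$. Finally,
$$\mathrm{err}(\bar\theta_\alpha)\le2\,\mathrm{Hel}^2(\mathcal D,\mathcal D')+2\,\mathrm{Hel}^2(\mathcal D',P_{\bar\theta_\alpha})\le32\delta+2F(\bar\theta_\alpha).$$
Since $\delta\le\alpha$, this proves the lemma. ∎

#### 5.2.2 Proofs of Lemmas 5.2 and 5.3

Both filters start with all weights $w_i=1$. Given scores $q_i\ge0$, an *update* replaces $w_i$ by $w_i(1-q_i/q_{\max})$, where $q_{\max}$ is the largest score of positive weight. Each update zeroes a weight, so there are at most $n$ updates.

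Let $\mathcal S$ be the set of uncorrupted indices. Call an update *safe* if $\sum_{i\in\mathcal S}w_iq_i\le\frac12\sum_iw_iq_i$. A safe update removes no more weight from $\mathcal S$ than from its complement. So after any sequence of safe updates,
$$\sum_{i\in\mathcal S}(1-w_i)\le\sum_{i\notin\mathcal S}(1-w_i)\le\alpha n. \tag{5.3}$$

*Proof of Lemma 5.2.* Let $M_i'$ be the input matrices, and put
$$A_w=\frac1n\sum_iw_iM_i'+\lambda I,\qquad p_w(v)=\frac1n\sum_iw_i(v^\top M_i'v)^2 .$$
Use Fact 4.2 to maximize $\tilde{\mathbb E}p_w$ subject to $\tilde{\mathbb E}\|v\|_{A_w}^4=1$, to accuracy $\Gamma'$. If the value found is at least $8\Gamma'$, update with scores $q_i=\tilde{\mathbb E}(v^\top M_i'v)^2$ and repeat. Otherwise output $A_w$.

While (5.3) holds, the original matrices have lost total weight at most $2\alpha n$ through corruption and filtering. By Cauchy–Schwarz,
$$\|v\|_{A_w}^2\ge\big(1-\sqrt{2\alpha\Gamma'}\big)\|v\|_{\bar A}^2\ge\tfrac12\|v\|_{\bar A}^2 .$$
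The certificate and Fact 4.1 then give
$$\frac1n\sum_{i\in\mathcal S}w_iq_i\le\Gamma'\,\tilde{\mathbb E}\|v\|_{\bar A}^4\le4\Gamma' .$$
By induction every update is safe, and so the output satisfies $A_w\succeq\frac12\bar A$.

At termination, $p_w(v)\le9\Gamma'\|v\|_{A_w}^4$ for every $v$, because normalized point evaluations are feasible. Cauchy–Schwarz on the corrupted indices gives
$$\|v\|_{A_w}^2\le\|v\|_{\bar A}^2+3\sqrt{\alpha\Gamma'}\,\|v\|_{A_w}^2\le\|v\|_{\bar A}^2+\tfrac12\|v\|_{A_w}^2 .$$
Hence $A_w\preceq2\bar A$. ∎

*Proof of Lemma 5.3.* Let $\Sigma_w=\frac1n\sum_iw_iy_i'y_i'^\top$. Repeatedly update with scores $\langle u,y_i'\rangle^2$, where $u$ is a top unit eigenvector of $\Sigma_w$. Stop if $\Sigma_w=0$, or if the next update would bring the total removed weight above $2\alpha n$.

An update is safe whenever $\|\Sigma_w\|>2\sigma^2$, and $\Sigma_w$ only decreases. Suppose that the final matrix had norm above $2\sigma^2$. Then all updates, including the rejected one, would be safe. By (5.3), that update would not have been rejected. So the final matrix has norm at most $2\sigma^2$.

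Fix a unit direction and apply Cauchy–Schwarz. The corrupted points contribute at most $\sigma\sqrt{2\alpha}$ to the weighted average. The original points have lost total weight at most $3\alpha n$, which changes their average by at most $\sigma\sqrt{3\alpha}$. Since $(\sqrt2+\sqrt3)^2<10$, the lemma follows. ∎

#### 5.2.3 Bounding the Generalization Error

*Proof of Lemma 5.5.* Form $X'$ by replacing each trajectory of $X$ outside $E$ with a fresh draw from $\mathcal D'$. Then $X'$ is an i.i.d. sample from $\mathcal D'$. By Hoeffding's inequality, at most an $8\delta+\zeta$ fraction is replaced, except with probability $\beta/2$.

For any function $f$ on $\mathcal V$, the gradient of $\mathbb E_{a\sim\pi_\theta(\cdot\mid s)}f(a)$ in $\theta$ is $\mathrm{Cov}(f(a),\phi(s,a))$. Its norm is at most $\max|f|$. So each of the $O(Hd^4)$ scalar entries in the statement is bounded by $O(H^2)$ and is $O(H^2)$-Lipschitz in $(\theta,\theta')$.

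Take a net of $\Theta^2$ whose mesh is a small multiple of $\zeta/(d^2H^2)$. The logarithm of its size is $O(d\log(dHR/\zeta))$. Apply Hoeffding's inequality with accuracy $\zeta/(2d^2)$ to every entry at every net point. For $n$ as in the theorem, a union bound and the Lipschitz property complete the proof. ∎

These bounds are uniform in $\theta$, so they hold even though the adversary can influence the iterates.

#### 5.2.4 Bounding the Selection Error

*Proof of Lemma 5.7.* Let $f,f',r$ be the square roots of the densities of $P_\theta,P_{\theta'},\mathcal D$. Let $u=(f+f')/2$ and $\psi=\psi_{\theta,\theta'}$. Then $|\psi|\le1$ and $2\psi u=f'-f$. In particular, $\int\psi u^2=0$.

Put $x=\|r-f\|_2$ and $y=\|r-f'\|_2$. Expanding $r^2$ around $u$ gives
$$\mathbb E_{\mathcal D}\psi=\int\psi\,(r-u)^2+\int(f'-f)(r-u)\le\frac{(x+y)^2}4+\frac{x^2-y^2}2 .$$
Since $(x+y)^2\le3x^2+\frac32y^2$, and $\hat\psi$ is within $\nu=2\eta+\zeta$ of $\mathbb E_{\mathcal D}\psi$, we get
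$$\hat\psi(\theta,\theta')\le\tfrac54\,\mathrm{err}(\theta)-\tfrac18\,\mathrm{err}(\theta')+\nu .$$
Let $\theta^\circ$ be the candidate of least error. By the antisymmetry of $\hat\psi$ and the choice of $\hat\theta$,
$$\tfrac18\mathrm{err}(\hat\theta)-\tfrac54\mathrm{err}(\theta^\circ)-\nu\le\hat\psi(\hat\theta,\theta^\circ)\le\max_{\theta'}\hat\psi(\theta^\circ,\theta')\le\tfrac54\mathrm{err}(\theta^\circ)+\nu .$$
Rearranging proves the lemma. ∎

## 6 Statistical Limits of Token-Wise Learning

Hypercontractivity does not by itself remove error amplification from next-token prediction. Call a rule *token-wise* if it sees $\mathcal D$ only through the $H$ marginal laws of $(\phi(s_h,\cdot),a_h)$, which it is given exactly. This includes the population minimizer of any sum of losses of the pairs $(\pi_\theta(\cdot\mid s_h),a_h)$, and in particular maximum likelihood. The next lemma is an analogue, under our assumptions, of the barrier in [RBH+25].

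**Lemma 6.1.** *Let $d=B=R=1$ and $|\mathcal V|=2$, and let $H$ be large. In each of the following classes, every token-wise rule has error $\Omega(1)$ on some instance.*

1. *Instances with $\mathrm{opt}=O(1/\sqrt H)$ whose contrasts are certifiably $9$-hypercontractive under both $\mathcal D$ and $P_{\theta^*}$.*
2. *Instances that satisfy the hypotheses of Theorem 5.1 with $C=9$, $K=0$ and $\delta\le2/(H+1)$.*

On these classes, Theorem 5.1 gives errors $O(1/\sqrt H)+\epsilon$ and $O(1/H)+\epsilon$.

*Proof.* Let $\mathcal V=\{\pm1\}$ and $\Theta=[-1,1]$. For each part we construct distributions $\mathcal D_+$ and $\mathcal D_-$ that have the same marginals and are at Hellinger distance $\Omega(1)$. A token-wise rule gives the same output on both. By the triangle inequality, it has error $\Omega(1)$ on one of them.

*Part 1.* Let $\phi(s,a)=a$ and $t=1/\sqrt H$. Define $p=O(1/\sqrt H)$ by $(1-p)\tanh t=p\tanh1$, and set
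$$\mathcal D_\pm=(1-p)P_{\pm t}+pP_{\mp1}.$$
Every token is uniform under both distributions, and $\mathrm{opt}\le\mathrm{Hel}^2(\mathcal D_\pm,P_{\pm t})\le2p$. Moreover,
$$\mathrm{Hel}^2(P_t,P_{-t})=2-2(\cosh t)^{-H}\longrightarrow2-2e^{-1/2},$$
so $\mathcal D_+$ and $\mathcal D_-$ are at distance $\Omega(1)$.

Under any trajectory law, $z_h^2\in\{0,4\}$, and it equals $4$ with probability at least $1/(1+e^2)>1/9$. This gives $9$-hypercontractivity. In one dimension the certificate is automatic.

*Part 2.* Let the prompt $x$ be uniform on $\{0,1,\dots,H\}$, and let $\phi(s_h,a)=a\cdot\mathbf 1\{x\in\{0,h\}\}$. Under $\mathcal D_\pm$, tokens follow $\pi_{\pm1}$ if $x\ne0$ and $\pi_{\mp1}$ if $x=0$.

Given that the feature at position $h$ is nonzero, the prompt is equally likely to be $0$ or $h$. So $a_h$ is uniform given $\phi(s_h,\cdot)$, and the marginals agree. The prompts $x\ne0$ alone contribute $\frac H{H+1}(2-2/\cosh1)$ to $\mathrm{Hel}^2(\mathcal D_+,\mathcal D_-)$.

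Take $Q=\mathcal D_\pm(\cdot\mid x\ne0)$. Both $Q$ and $P_{\pm1}$ are within total variation distance $1/(H+1)$ of $\mathcal D_\pm$, so $\delta\le2/(H+1)$. Under $Q$ we have $\sum_hz_h^2=z_x^2$. As in part 1, $Q$ is certifiably $(9,0)$-hypercontractive for a single block. ∎

## A Proof of Lemma 2.2

*Part 1.* Fix $h$. Let $u_{a,a'}=\phi(s_h,a')-\phi(s_h,a)$, and let $S(v)=\sum_{a,a'}\mathbb E\langle v,u_{a,a'}\rangle^2$. The contrast $z_h$ is always one of the vectors $u_{a,a'}$. By the hypothesis and Fact 4.1,
$$\mathbb E\langle v,z_h\rangle^4\le_{\rm sos}\sum_{a,a'}\mathbb E\langle v,u_{a,a'}\rangle^4\le_{\rm sos}C_0S(v)^2 .$$

For any numbers $(y_a)_{a\in\mathcal V}$ and any $y$,
$$\frac1{|\mathcal V|}\sum_{a'}(y_{a'}-y)^2\ge\frac1{2|\mathcal V|^2}\sum_{a,a'}(y_{a'}-y_a)^2 .$$
Since $\pi_\theta(a'\mid s)\ge e^{-2B}/|\mathcal V|$, this gives $S(v)\le2|\mathcal V|^2e^{2B}\,\mathbb E\langle v,z_h\rangle^2$. Square both sides using Fact 4.1. Without certificates, the same chain holds pointwise.

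*Part 2.* Since $\|z_h\|\le2$, Fact 4.1 gives
$$\langle v,z_h\rangle^4\le_{\rm sos}4\|v\|^2\langle v,z_h\rangle^2. \tag{A.1}$$
For every symmetric matrix $Y$, the correlation bound implies
$$\mathrm{Var}\Big(\sum_hz_h^\top Yz_h\Big)\le t\sum_h\mathbb E(z_h^\top Yz_h)^2 .$$
The difference of the two sides is a positive semidefinite quadratic form in $Y$, so it is a sum of squares at $Y=vv^\top$. Combining this with (A.1) gives
$$\mathbb E(v^\top Gv)^2\le_{\rm sos}(\mathbb E\,v^\top Gv)^2+4t\,\|v\|^2\,\mathbb E\,v^\top Gv .$$

*Part 3.* Take expectations in (A.1), and use $m=H$. ∎
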